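# Oracle Sparse PCA via Entrywise Weight Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

Abstract—**In this paper, we give a short proof of a theorem of Zhong and Zhao on sparse principal component analysis (SPCA). The theorem says that about $\log\log d$ inexactly solved, reweighted $\ell_1$ problems over the Fantope estimate a row-sparse principal subspace at the oracle rate $s/\sqrt n$. The original proof builds an enlarged support set at every stage and bounds its size by induction. We replace this construction with one entrywise inequality for the weights. We also replace the variational-inequality analysis of the stopping rule with weak duality. The algorithm, rate and success probability are unchanged, the constants are explicit, and every auxiliary result is proved.**

Index Terms—**Sparse principal component analysis, Fantope, folded concave penalty, multistage convex relaxation, oracle rate.**

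## I. Introduction

Principal component analysis (PCA) summarizes a random vector $\mathbf x\in\mathbb R^d$ through the leading eigenvectors of its covariance matrix. Sample eigenvectors can be inconsistent unless $d$ is small relative to the sample size $n$ [1]. Sparse PCA (SPCA) restores consistency by assuming that the leading eigenspace involves only $s$ of the $d$ variables [2].

A convex relaxation of this problem was studied in [3]. It combines an $\ell_1$ penalty with a Fantope constraint and has Frobenius error of order $s\sqrt{\log d/n}$. Later, [4] removed the logarithm for strong signals by analyzing exact optima under non-convex penalties. Zhong and Zhao [5] considered a computable estimator: they linearize the penalty repeatedly [6] and solve each subproblem approximately by the alternating direction method of multipliers (ADMM). Their main result [5, Theorem 3] is that order $\log\log d$ stages give the rate $s/\sqrt n$.

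The proof in [5], the only one we know of, follows the established analysis of multistage convex relaxation [7]–[10]. At each stage, the entries with small weights are added to the true support. An error bound is proved for enlarged supports of size at most $2s^2$, and an induction shows that this size is never exceeded. The error bound is then refined into a contraction.

In this paper, we obtain the contraction directly. In regression, the enlarged support must stay small because the loss is curved only in nearly sparse directions. The population PCA objective grows quadratically away from its optimum on the whole Fantope, so no such control is needed. We measure how far each weight is from an ideal one, and show that this defect is at most a constant times the previous error *in the same entry*. The Cauchy–Schwarz inequality then gives the contraction.

Several ingredients come from earlier work. The contraction strategy is that of [7], [8]. On the true support, our weight inequality is the one used in [5], [10]. Off the support, it is an entrywise substitute for their counting argument. For penalties with Lipschitz derivative, [11] also controls the weights by the previous error, together with a cone condition. The curvature inequality is from [3, Lemma 3.1], and our concentration bound uses the textbook Chernoff and net arguments [12]. We prove all of these ingredients below.

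## II. Row-sparse Principal Subspace Estimation

### A. Problem Setting

Let $\mathbf x$ have mean zero and covariance $\boldsymbol\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_d$. Fix $1\le r<d$ with $\delta:=\lambda_r-\lambda_{r+1}>0$. The target is $\boldsymbol\Pi^*:=\sum_{i\le r}\mathbf u_i\mathbf u_i^\top$.

The set $\mathcal J$ of non-zero rows of $[\mathbf u_1,\dots,\mathbf u_r]$ has at most $s$ elements. Hence $r\le s$, and the support $\mathcal S^*$ of $\boldsymbol\Pi^*$ lies in $\mathcal J\times\mathcal J$. From independent copies $\mathbf x_1,\dots,\mathbf x_n$ of $\mathbf x$, define
$$\mathbf S:=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top,\qquad \mathbf W:=\mathbf S-\boldsymbol\Sigma .$$
We write $\mathbf W_{\mathcal S^*}$ for $\mathbf W$ with the entries outside $\mathcal S^*$ set to zero. The symbols $\|\cdot\|_1$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_2$ denote the entrywise $\ell_1$, Frobenius and spectral norms, and $\odot$ is the entrywise product.

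### B. The Non-convex Estimator

The method of [5] seeks to maximize $\langle\mathbf S,\boldsymbol\Pi\rangle-\sum_{i,j}p_\lambda(|\Pi_{ij}|)$ over the Fantope
$$\mathcal F:=\{\boldsymbol\Pi=\boldsymbol\Pi^\top:\ \mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I,\ \operatorname{tr}\boldsymbol\Pi=r\}.$$
We need only the following part of [5, Assumption 1].

**Assumption 1.** *The function $p'_\lambda:[0,\infty)\to[0,\lambda]$ is non-increasing, with $p'_\lambda(0)=\lambda$. For some constants $0<c<\alpha$, it satisfies $p'_\lambda(c\lambda)\ge\lambda/2$ and $p'_\lambda(\alpha\lambda)=0$.*

## III. Algorithm

This section recalls Algorithms 1 and 2 of [5].

### A. Adaptive $\ell_1$ Regularization

For a symmetric weight matrix $\boldsymbol\Lambda$ with entries in $[0,\lambda]$, let
$$f_{\boldsymbol\Lambda}(\boldsymbol\Pi):=\langle\mathbf S,\boldsymbol\Pi\rangle-\|\boldsymbol\Lambda\odot\boldsymbol\Pi\|_1 .$$
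Start from $\widetilde{\boldsymbol\Pi}^0=\mathbf 0$. Stage $k=1,\dots,K$ sets $\Lambda^{k-1}_{ij}=p'_\lambda(|\widetilde\Pi^{k-1}_{ij}|)$ and computes $\widetilde{\boldsymbol\Pi}^k$ by the following routine with $\boldsymbol\Lambda=\boldsymbol\Lambda^{k-1}$.

### B. ADMM for the Subproblems

Fix $\rho,\varepsilon>0$. Let $\mathcal P_{\mathcal F}$ be the Euclidean projection onto $\mathcal F$, and let $\mathcal T$ soft-threshold entry $(i,j)$ at level $\Lambda_{ij}/\rho$. From $\boldsymbol\Psi^0=\mathbf Z^0=\mathbf 0$, iterate
$$
\begin{aligned}
\boldsymbol\Pi^t&=\mathcal P_{\mathcal F}\big(\boldsymbol\Psi^{t-1}+\rho^{-1}(\mathbf S+\mathbf Z^{t-1})\big),\\
\boldsymbol\Psi^t&=\mathcal T\big(\boldsymbol\Pi^t-\rho^{-1}\mathbf Z^{t-1}\big),\\
\mathbf Z^t&=\mathbf Z^{t-1}-\rho(\boldsymbol\Pi^t-\boldsymbol\Psi^t).
\end{aligned}
$$
All iterates are symmetric. With bars denoting averages over iterations $1,\dots,t$, the optimality metric is
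$$\omega^t:=\sum_{i=1}^r\lambda_i(\mathbf S+\bar{\mathbf Z}^t)-\langle\mathbf S,\bar{\boldsymbol\Pi}^t\rangle+\|\boldsymbol\Lambda\odot\bar{\boldsymbol\Psi}^t\|_1+\|\boldsymbol\Lambda\odot(\bar{\boldsymbol\Pi}^t-\bar{\boldsymbol\Psi}^t)\|_1,$$
where $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue. The routine returns $\bar{\boldsymbol\Pi}^t\in\mathcal F$ as soon as $\omega^t\le\varepsilon$.

## IV. Theoretical Results

The three results of this section are proved in Appendices A–C.

### A. Computational Analysis

The error analysis uses a single property of the inner routine.

**Proposition 1.** *The returned matrix $\widetilde{\boldsymbol\Pi}$ satisfies $f_{\boldsymbol\Lambda}(\widetilde{\boldsymbol\Pi})\ge f_{\boldsymbol\Lambda}(\boldsymbol\Pi)-\varepsilon$ for every $\boldsymbol\Pi\in\mathcal F$.*

That the routine stops is a separate result [5, Proposition 1], which plays no role in the error bound. Appendix D reproves it for completeness.

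### B. Statistical Analysis

The remaining two assumptions are those of [5].

**Assumption 2.** *There is $L>0$ such that $\mathbb P(|\langle\mathbf x,\mathbf v\rangle|\ge z)\le2\exp(-Lz^2/\mathbf v^\top\boldsymbol\Sigma\mathbf v)$ for all unit vectors $\mathbf v$ and all $z>0$.*

The right side is read as zero when $\mathbf v^\top\boldsymbol\Sigma\mathbf v=0$. Lowering $L$ only weakens the condition, so we take $L\le1$.

**Assumption 3.** *Every $(i,j)\in\mathcal S^*$ satisfies $|\Pi^*_{ij}|\ge(\alpha+c)\lambda$.*

Write
$$\boldsymbol\Delta^k:=\widetilde{\boldsymbol\Pi}^k-\boldsymbol\Pi^*,\qquad \tau:=\frac{2}{c\delta},\qquad \eta:=\frac2\delta\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}+\sqrt{\frac{2\varepsilon}\delta}.$$
Thus $\eta$ is the sum of the oracle error and the optimization error.

**Lemma 2.** *Under Assumptions 1 and 3, if $\max_{i,j}|W_{ij}|\le\lambda/2$, then*
$$\|\boldsymbol\Delta^1\|_{\mathsf F}\le\eta+\frac{2\lambda s}\delta,\qquad \|\boldsymbol\Delta^k\|_{\mathsf F}\le\eta+\tau\|\boldsymbol\Delta^{k-1}\|_{\mathsf F}\quad(k\ge2).$$

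In [5], the constant of Assumption 1 is fixed as $c=(2+\sqrt2)/\delta$; see Lemma 4 of its supplement. We allow any $c>2/\delta$, so that $\tau<1$. Section V-B shows that a condition of this kind cannot be omitted.

**Theorem 3.** *Let Assumptions 1–3 hold with $c>2/\delta$. For any $A\ge20/L$ and $B>0$, take*
$$\lambda=A\lambda_1\sqrt{\frac{\log d}n},\qquad \varepsilon\le\frac{B\lambda_1}n,\qquad K\ge1+\frac{\log(A\sqrt{\log d})}{\log(1/\tau)} .$$
*Then, with probability at least $1-2/d^2-2/e^s$,*
$$\|\widetilde{\boldsymbol\Pi}^K-\boldsymbol\Pi^*\|_{\mathsf F}\le\left(2+\frac{40/L+\sqrt{2B}}{1-\tau}\right)\frac{\lambda_1}\delta\,\frac s{\sqrt n}.$$

These choices are $\lambda\asymp\sqrt{\log d/n}$, $\varepsilon\lesssim1/n$ and $K\gtrsim\log\log d$. For the value of $c$ used in [5], $\tau$ is the absolute constant $2-\sqrt2$, and we recover [5, Theorem 3]. No further relation among $n$, $d$, $s$ and $r$ is assumed.

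The leading rank-$r$ eigenprojector of $\widetilde{\boldsymbol\Pi}^K$ is a nearest rank-$r$ projector to it. By the triangle inequality, it obeys the same bound up to a factor of $2$.

## V. Discussion

### A. Comparison With the Original Proof

Table I matches the steps of the two proofs.

TABLE I: Steps in the proof of the oracle rate.

| Step | In [5] and its supplement | Here |
|---|---|---|
| Inexact solutions | Variational inequality in three matrix variables (Appendix A, Lemma 8) | Weak duality |
| Error bound on an enlarged support | Lemma 9 | Not needed |
| Induction on the size of that support | Lemma 4 | Not needed |
| Contraction | Refinement of the two preceding steps (Lemma 2) | One entrywise inequality |
| Concentration | Lemma 5 (quoted) and Lemma 6 (via Bernstein's inequality) | One scalar bound, proved and used twice |
| Curvature | Lemma 7 (quoted) | Same inequality, proved |

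For the same $c$, the contraction factor improves from $3/(2+\sqrt2)$ to $2/(2+\sqrt2)$. The induction in [5] also requires $\lambda\ge2\max_{i,j}|W_{ij}|+\sqrt{2\delta\varepsilon}$, whereas our Lemma 2 holds for every $\varepsilon$.

### B. The Condition on $c$

The following example, which the proof does not use, shows that the conclusion can fail when $c\delta$ is a small constant. Take the SCAD penalty [13] with $\alpha=3$ and $c=1$, so that $p'_\lambda=\lambda$ on $[0,\lambda]$. Let $n\to\infty$ with $d=\lceil e^{\sqrt n}\rceil$. Choose any $\lambda\asymp\sqrt{\log d/n}\asymp n^{-1/4}$ and any $\varepsilon\lesssim1/n$.

Put $s=\lfloor1/(4\lambda)\rfloor$, so that $4\lambda\le1/s\le8\lambda$ for large $n$. Let $r=1$ and let $\mathbf x$ be Gaussian with
$$\boldsymbol\Sigma=\sum_{i\le s}\mathbf e_i\mathbf e_i^\top+\frac1{32}\mathbf u\mathbf u^\top,\qquad \mathbf u=\frac1{\sqrt s}\sum_{i\le s}\mathbf e_i,$$
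where the $\mathbf e_i$ are the coordinate vectors. Assumptions 1–3 hold, with $L=1/2$ and $\delta=1/32$.

Only the first $s$ coordinates of $\mathbf x$ are non-zero. Lemma 5 below, applied in dimension $s$, gives $\max_{i,j}|W_{ij}|\le\lambda/4$ with probability tending to one. On this event, $|S_{ij}|\le\lambda/2$ for $i\ne j$.

Suppose all off-diagonal weights at stage $k$ equal $\lambda$, as they do for $k=1$. The diagonal part of $\widetilde{\boldsymbol\Pi}^k$ lies in $\mathcal F$, and comparing with it in Proposition 1 gives, for large $n$,
$$\sum_{i\ne j}|\widetilde\Pi^k_{ij}|\le2\varepsilon/\lambda\le\lambda .$$
The next off-diagonal weights therefore equal $\lambda$ again. Hence $\|\boldsymbol\Delta^K\|_{\mathsf F}\ge\sqrt{1-1/s}-\lambda$ for every $K$. This lower bound tends to one, although $s/\sqrt n\to0$.

## VI. Conclusion

We have given a self-contained proof of the oracle rate of [5] that does not track the supports of the iterates. Because the curvature inequality holds on the whole Fantope, an entrywise bound on the weights is enough for contraction. The proof applies unchanged to any inner solver whose feasible output is within $\varepsilon$ of the optimal value.

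## Appendix A: Optimality Metric

*Proof of Proposition 1:* With $\mathbf X=\boldsymbol\Pi^t-\rho^{-1}\mathbf Z^{t-1}$, the dual update reads $\mathbf Z^t=\rho(\mathcal T(\mathbf X)-\mathbf X)$. Soft thresholding moves entry $(i,j)$ by at most $\Lambda_{ij}/\rho$, so $|Z^t_{ij}|\le\Lambda_{ij}$. The same then holds for $\bar{\mathbf Z}^t$. For $\boldsymbol\Pi\in\mathcal F$, it follows that
$$f_{\boldsymbol\Lambda}(\boldsymbol\Pi)\le\langle\mathbf S+\bar{\mathbf Z}^t,\boldsymbol\Pi\rangle\le\sum_{i=1}^r\lambda_i(\mathbf S+\bar{\mathbf Z}^t)\le f_{\boldsymbol\Lambda}(\bar{\boldsymbol\Pi}^t)+\omega^t .$$
The second step is Ky Fan's inequality, contained in Lemma 4 below. The third is the triangle inequality for the two norms in $\omega^t$. When the routine stops, $\omega^t\le\varepsilon$. ∎

## Appendix B: Proof of Main Results

### A. Technical Lemmata

We use two standard facts, both proved in Appendix C.

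**Lemma 4** (cf. [3, Lemma 3.1])**.** *Let $\mathbf M$ be symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $\mathbf v_i$. Put $\mathbf P=\sum_{i\le r}\mathbf v_i\mathbf v_i^\top$. Every $\boldsymbol\Pi\in\mathcal F$ satisfies $\|\boldsymbol\Pi-\mathbf P\|_{\mathsf F}^2\le2r$ and*
$$\langle\mathbf M,\mathbf P-\boldsymbol\Pi\rangle\ge\frac{\mu_r-\mu_{r+1}}2\|\boldsymbol\Pi-\mathbf P\|_{\mathsf F}^2\ge0 .$$

**Lemma 5.** *Let Assumption 2 hold, let $\max\{s,\log d\}\le n$, and put $b=\lambda_1/L$. With probability at least $1-2/d^2-2/e^s$,*
$$\max_{i,j}|W_{ij}|\le10b\sqrt{\frac{\log d}n}\qquad\text{and}\qquad\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}\le\frac{20bs}{\sqrt n}.$$

### B. Proof of Lemma 2

Ideal weights would vanish on $\mathcal S^*$ and be at least $\lambda/2$ elsewhere. Define the *defect* of $\boldsymbol\Lambda^k$ by
$$D^k_{ij}:=\begin{cases}\Lambda^k_{ij},&(i,j)\in\mathcal S^*,\\ \max\{\lambda/2-\Lambda^k_{ij},\,0\},&(i,j)\notin\mathcal S^*.\end{cases}$$

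*The error bounds the defect.* Suppose $|\Delta^k_{ij}|\le c\lambda$. If $(i,j)\in\mathcal S^*$, then $|\widetilde\Pi^k_{ij}|\ge\alpha\lambda$, so $\Lambda^k_{ij}=0$. Otherwise $|\widetilde\Pi^k_{ij}|\le c\lambda$, so $\Lambda^k_{ij}\ge\lambda/2$. In both cases $D^k_{ij}=0$. Since a defect never exceeds $\lambda$, every entry satisfies
$$0\le D^k_{ij}\le|\Delta^k_{ij}|/c. \tag{1}$$

*The defect bounds the next error.* Let $k\ge1$. Apply Lemma 4 with $\mathbf M=\boldsymbol\Sigma=\mathbf S-\mathbf W$, and then Proposition 1 with $\boldsymbol\Pi=\boldsymbol\Pi^*$:
$$\frac\delta2\|\boldsymbol\Delta^k\|_{\mathsf F}^2\le\langle\mathbf W-\mathbf S,\boldsymbol\Delta^k\rangle\le\varepsilon+\sum_{i,j}\Big[W_{ij}\Delta^k_{ij}+\Lambda^{k-1}_{ij}\big(|\Pi^*_{ij}|-|\widetilde\Pi^k_{ij}|\big)\Big].$$
On $\mathcal S^*$, the bracket is at most $(|W_{ij}|+D^{k-1}_{ij})|\Delta^k_{ij}|$. Off $\mathcal S^*$, we have $\Pi^*_{ij}=0$, so it is at most $(\lambda/2-\Lambda^{k-1}_{ij})|\Delta^k_{ij}|\le D^{k-1}_{ij}|\Delta^k_{ij}|$. By the Cauchy–Schwarz inequality,
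$$\frac\delta2\|\boldsymbol\Delta^k\|_{\mathsf F}^2\le\varepsilon+\big(\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}+\|\mathbf D^{k-1}\|_{\mathsf F}\big)\|\boldsymbol\Delta^k\|_{\mathsf F}.$$
For $p,q\ge0$, the inequality $y^2\le py+q$ implies $y\le p+\sqrt q$. Hence
$$\|\boldsymbol\Delta^k\|_{\mathsf F}\le\eta+\frac2\delta\|\mathbf D^{k-1}\|_{\mathsf F}. \tag{2}$$

The matrix $\mathbf D^0$ equals $\lambda$ on $\mathcal S^*$ and zero elsewhere, so $\|\mathbf D^0\|_{\mathsf F}\le\lambda s$. This gives the first claim. Substituting (1) into (2) gives the second. ∎

### C. Proof of Theorem 3

Note that $\delta\le\lambda_1$. If $s>n$, Lemma 4 gives $\|\boldsymbol\Delta^K\|_{\mathsf F}\le\sqrt{2s}\le2s/\sqrt n$, which suffices. So let $s\le n$. The entries of a projector are at most $1$ in modulus, so Assumption 3 gives $\lambda\le1/c<\lambda_1$. Since $A\ge1$, this forces $\log d\le n$.

Lemma 5 therefore applies. On its event, $\max_{i,j}|W_{ij}|\le\lambda/2$ and
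$$\eta\le\Big(\frac{40}L+\sqrt{2B}\Big)\frac{\lambda_1}\delta\frac s{\sqrt n}.$$
Iterating Lemma 2 gives
$$\|\boldsymbol\Delta^K\|_{\mathsf F}\le\frac\eta{1-\tau}+\tau^{K-1}\frac{2\lambda s}\delta .$$
The choice of $K$ ensures $\tau^{K-1}\lambda\le\lambda_1/\sqrt n$, and the theorem follows. ∎

## Appendix C: Proofs of Technical Lemmata

*Proof of Lemma 4:* The numbers $a_i=\mathbf v_i^\top\boldsymbol\Pi\mathbf v_i$ lie in $[0,1]$ and sum to $r$. Put $h=\sum_{i\le r}(1-a_i)=\sum_{i>r}a_i$, so that $h\le r$. Since $\operatorname{tr}\boldsymbol\Pi^2\le r$,
$$\|\boldsymbol\Pi-\mathbf P\|_{\mathsf F}^2\le2r-2\langle\mathbf P,\boldsymbol\Pi\rangle=2h.$$
Both claims follow from this and
$$\langle\mathbf M,\mathbf P-\boldsymbol\Pi\rangle=\sum_{i\le r}\mu_i(1-a_i)-\sum_{i>r}\mu_ia_i\ge(\mu_r-\mu_{r+1})h.\qquad∎$$

*Proof of Lemma 5:* Fix a unit vector $\mathbf v$ and let $\xi=\langle\mathbf x,\mathbf v\rangle^2/b$. Assumption 2 gives $\mathbb P(\xi\ge z)\le2e^{-z}$, so $\mathbb E\xi^q\le2\,q!$ for integers $q\ge1$. For $|\theta|\le1/2$,
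$$\mathbb Ee^{\theta\xi}\le1+\theta\,\mathbb E\xi+2\sum_{q\ge2}|\theta|^q\le\exp(\theta\,\mathbb E\xi+4\theta^2).$$
Now $n\,\mathbf v^\top\mathbf W\mathbf v/b$ is a sum of $n$ independent copies of $\xi-\mathbb E\xi$. For $0<m\le n$, the exponential Markov inequality with $\theta=\pm\frac12\sqrt{m/n}$ yields
$$\mathbb P\Big(|\mathbf v^\top\mathbf W\mathbf v|>10b\sqrt{m/n}\Big)\le2e^{m-5m}=2e^{-4m}. \tag{3}$$

First apply (3) with $m=\log d$ to the $d^2$ vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, $i<j$. Each entry of $\mathbf W$ is one of these quadratic forms or half the difference of two. So the first bound fails with probability at most $2/d^2$.

Next let $\mathbf G$ be the $\mathcal J\times\mathcal J$ block of $\mathbf W$, and let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere of $\mathbb R^{\mathcal J}$. The open balls of radius $\frac18$ around its points are disjoint and lie in a ball of radius $\frac98$, so $|\mathcal N|\le9^s$. Every unit vector is within $\frac14$ of $\mathcal N$, so
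$$\|\mathbf G\|_2\le\max_{\mathbf v\in\mathcal N}|\mathbf v^\top\mathbf G\mathbf v|+\tfrac12\|\mathbf G\|_2 .$$
Apply (3) with $m=s$ to the points of $\mathcal N$. Outside an event of probability at most $2\cdot9^se^{-4s}\le2e^{-s}$,
$$\|\mathbf W_{\mathcal S^*}\|_{\mathsf F}\le\|\mathbf G\|_{\mathsf F}\le\sqrt s\,\|\mathbf G\|_2\le20bs/\sqrt n.\qquad∎$$

## Appendix D: Termination of the Inner Routine

This is the telescoping argument of [5], [14] in condensed form. Fix $t$. Let $\mathbf P$ be a leading rank-$r$ eigenprojector of $\mathbf S+\bar{\mathbf Z}^t$, and let $\mathbf Y=-\boldsymbol\Lambda\odot\operatorname{sgn}(\bar{\boldsymbol\Pi}^t-\bar{\boldsymbol\Psi}^t)$. The convex function
$$g(\boldsymbol\Pi,\boldsymbol\Psi,\mathbf Z):=\langle\mathbf S+\mathbf Z,\mathbf P\rangle-\langle\mathbf S,\boldsymbol\Pi\rangle+\|\boldsymbol\Lambda\odot\boldsymbol\Psi\|_1-\langle\mathbf Y,\boldsymbol\Pi-\boldsymbol\Psi\rangle$$
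equals $\omega^t$ at the averaged iterates. Combined with the dual update, the thresholding and projection steps give, respectively,
$$\|\boldsymbol\Lambda\odot\boldsymbol\Psi^i\|_1=-\langle\mathbf Z^i,\boldsymbol\Psi^i\rangle,\qquad\langle\mathbf S+\mathbf Z^i,\mathbf P-\boldsymbol\Pi^i\rangle\le\rho\langle\boldsymbol\Psi^i-\boldsymbol\Psi^{i-1},\mathbf P-\boldsymbol\Pi^i\rangle .$$
Put $H_i=\frac\rho2\|\boldsymbol\Psi^i-\mathbf P\|_{\mathsf F}^2+\frac1{2\rho}\|\mathbf Z^i-\mathbf Y\|_{\mathsf F}^2$. Using $\mathbf Z^{i-1}-\mathbf Z^i=\rho(\boldsymbol\Pi^i-\boldsymbol\Psi^i)$ and expanding the squares,
$$
\begin{aligned}
g(\boldsymbol\Pi^i,\boldsymbol\Psi^i,\mathbf Z^i)&\le\rho\langle\boldsymbol\Psi^i-\boldsymbol\Psi^{i-1},\mathbf P-\boldsymbol\Pi^i\rangle+\rho^{-1}\langle\mathbf Z^i-\mathbf Y,\mathbf Z^{i-1}-\mathbf Z^i\rangle\\
&=H_{i-1}-H_i-\tfrac\rho2\|\boldsymbol\Pi^i-\boldsymbol\Psi^{i-1}\|_{\mathsf F}^2 .
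\end{aligned}
$$
Averaging over $i\le t$ and using convexity gives
$$\omega^t\le\frac{H_0}t\le\frac1t\Big(\frac{\rho r}2+\frac{\lambda^2d^2}{2\rho}\Big).$$
So the routine stops for every $\varepsilon>0$. ∎
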